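\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bo}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ba}{\bar\alpha}
\newcommand{\gap}{\Delta_{\rm pol}}
\newcommand{\br}[1]{\left(#1\right)}
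\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\spn}[1]{\Vert #1\Vert_{\rm sp}}
\newcommand{\fix}{\operatorname{Fix}}

\title{\bfseries $e^{-\Omega(n)}$ Convergence Rate for RVI $Q$-Learning\\
and the Exact Limits of Deterministic Stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast synchronous relative value iteration (RVI) $Q$-learning can find an optimal policy in a fixed finite weakly communicating Markov decision process (MDP). The known bound on the expected suboptimality after $n$ iterations is $O(n^{-1})$, and it requires stepsizes tuned to an unknown condition number. We obtain $e^{-\Omega(n)}$ without tuning, by multiplying the stepsize by the square root of one plus the span of the current iterate. When the budget $n$ is given, the same rule also yields, again without tuning, a sub-Gaussian deviation bound and an $O(n^{-1})$ mean-squared Bellman residual. Deterministic stepsizes cannot match this. For almost every MDP, the probability that the residual exceeds a fixed level decays as
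\[
\exp\br{-\Theta\br{\frac{n\log\log\log n}{\log\log n}}}
\]
under the best deterministic sequence, and as $\exp(-\Theta(n/\log^*n))$ under the best deterministic budget-dependent schedule whose stepsizes sum to at least $\log n$. The same laws govern the expected suboptimality on a three-state MDP, where the usual stepsize $c/n$ gives exactly $\exp(-\Theta(n/(\log n)^{1/c}))$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Average-reward reinforcement learning deals with systems that run indefinitely and are judged by their reward per unit time~\cite{puterman}. Without discounting, the Bellman operator is only non-expansive, which makes convergence rates hard to prove. The absence of discounting has a second effect that matters for rare events. The iterates of discounted $Q$-learning stay in a bounded set whatever samples they receive, whereas undiscounted iterates can be driven arbitrarily far away by an unlucky run of samples.

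RVI $Q$-learning~\cite{abb} is the classical model-free algorithm for this setting. Kar, Chandak, Singh, and Bhatnagar~\cite{kar} recently showed that the centered Bellman operator of every finite weakly communicating MDP is linearly regular: the distance to its fixed-point set is at most a constant $K$ times the residual. They deduced $O(n^{-1})$ bounds on the mean-squared residual and on the expected suboptimality of the greedy policy, and left high-probability guarantees open. Their stepsize is of order $K^2/n$, where $K$ depends on hitting times and on the gap between the best and second-best policies.

The current work asks for the true decay rate of the expected suboptimality. Since there are finitely many policies, this is a question about the probability of a deviation of constant size. Averages of bounded samples deviate by a constant with probability $e^{-\Omega(n)}$, so one may expect the same of RVI $Q$-learning with well-chosen stepsizes. We show that this expectation fails for every deterministic stepsize sequence, identify the best rate that such sequences do attain, and recover the exponential rate with a simple state-dependent stepsize. The obstruction is the following property.

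\begin{definition}[Splittable MDP]\label{def:split}
An MDP $(\cS,\cA,p,r)$ is splittable if there is a table $y\in\cS^{\cS\times\cA}$, with $p(s,a,y_{s,a})>0$ for all $(s,a)$, such that the optimal average reward of the deterministic MDP with transitions $(s,a)\mapsto y_{s,a}$ depends on the initial state.
\end{definition}

If all transition probabilities are positive and $\max_a r(s,a,s)$ is not constant in $s$, the table $y_{s,a}=s$ has this property. Hence Lebesgue-almost every MDP with at least two states is splittable.

\paragraph{Contributions.} We prove three groups of results.
\begin{enumerate}[(i)]
\item With stepsizes proportional to $\sqrt{1+\spn{Q}}$, the expected suboptimality is $e^{-\Omega(n)}$ on every weakly communicating MDP. For a given budget $n$, the residual exceeds $\eps\le1$ with probability at most $Ce^{-\Omega(n\eps^2)}$, with an explicit exponent (Theorem~\ref{thm:adaptive}). The stepsizes use no parameter of the MDP. The $O(\eps^{-1})$ iteration bound of~\cite{kar} becomes $O(\log\eps^{-1})$, an order that no algorithm can improve in general (Corollary~\ref{cor:sample} and Remark~\ref{rem:optimal}).
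\item We find the optimal rates of deterministic stepsizes (Theorems~\ref{thm:upper} and~\ref{thm:lower}). On every splittable weakly communicating MDP, the best exponent for the residual has order $n\log\log\log n/\log\log n$ for a single sequence and $n/\log^*n$ for budget-dependent schedules. The lower bounds assume neither monotonicity nor regular variation of the stepsizes. On a three-state MDP they also hold for the expected suboptimality.
\item For the stepsizes $c(n+K_0)^{-a}$ of~\cite{kar}, the expected suboptimality is $\exp(-\Omega(n^a))$ if $a<1$, and $\exp(-\Omega(n/(\log n)^{16K^2/c}))$ if $a=1$. The first order is sharp. In the second, a power of $\log n$ is unavoidable for every $c$.
\end{enumerate}

\paragraph{Overview of the argument.} While the samples repeat a splitting table, the span of the iterate grows in proportion to the sum of the stepsizes used. Afterwards it shrinks at most exponentially in the sum of the later stepsizes. Thus a bad run at the very end causes an error if the stepsizes are large, and a bad run at the very beginning is still felt at time $n$ if they are small. The competition between these two events produces the iterated logarithms.

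For the upper bounds, we turn linear regularity into a Lyapunov function $W$ comparable to the squared distance to the fixed-point set. The noise grows with this distance, but its effect on $\log(1+W)$ is bounded. A last-exit decomposition for $\log(1+W)$ then matches the lower bounds. With span-scaled stepsizes, the iterate moves faster when it is far away, and the \emph{bounded} quantity $1-(1+W)^{-1/4}$ obeys a linear contraction with sub-Gaussian noise. The influence of an early bad run is therefore limited, however far that run carried the iterate.

\paragraph{Related work.} Almost sure convergence of RVI $Q$-learning was proved in~\cite{abb} and extended to weakly communicating MDPs in~\cite{wan}. Bravo and Cominetti~\cite{bravo} gave polynomial residual rates through stochastic Krasnosel'ski\u{\i}--Mann (KM) iterations, with probability bounds derived from Markov's inequality. Further last-iterate and worst-case bounds appear in~\cite{tamizholi,minimax}. The closest work is~\cite{kar}, whose structural results we use as stated in Proposition~\ref{prop:known}. Zurek and Chen~\cite{zurek} independently found the same regularity property and used it in a variance-reduced algorithm that needs no prior knowledge. Their method and those of~\cite{lee,clz} have high-probability guarantees, which give very small policy error once the target accuracy is below the policy gap. These methods average batches of samples, while our subject is the single-sample RVI update. Large deviations for fixed-budget policy selection are studied in~\cite{hu}.

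Large deviations for stochastic approximation go back at least to Dupuis and Kushner~\cite{dupuis}. Chen, Maguluri, and Zubeldia~\cite{cmz} showed that multiplicative noise can rule out sub-Gaussian tails for contractive iterations with polynomial stepsizes. Their mechanism is a random update that expands distances. Here every sampled Bellman operator is non-expansive, and we optimize over all deterministic stepsizes. Our Lyapunov function combines a classical converse Lyapunov construction~\cite{yoshizawa} with the Moreau-envelope smoothing of~\cite{cmss}. Data-dependent stepsizes date back to Kesten~\cite{kesten}, and the advantage of knowing the budget for last-iterate guarantees is familiar from stochastic gradient descent~\cite{ge,jain}.

\paragraph{Organization.} Section~\ref{sec:setup} describes the algorithm and states the results. Section~\ref{sec:km} proves two tail bounds for general stochastic KM iterations. Section~\ref{sec:proofs} derives the upper bounds from them and proves the lower bounds. Section~\ref{sec:conclusion} concludes, and Appendix~\ref{sec:app} contains a supporting lemma.

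\section{Setup and Main Results}\label{sec:setup}

\subsection{Average-Reward MDPs}

\paragraph{Notation.} We write $\spn{x}:=\max_ix(i)-\min_ix(i)$, and $\bo$ for the all-ones vector. The number of times that $\log$ must be applied to $n$ to reach a value at most $1$ is $\log^*n$. For large $n$, set
\[
\omega(n):=\frac{\log\log n}{\log\log\log n}.
\]
Asymptotic notation refers to $n\to\infty$ with all other data fixed.

Let $(\cS,\cA,p,r)$ be a finite MDP with rewards $r(s,a,s')\in[0,1]$, and let $J(\pi,s)$ be the average reward of policy $\pi$ from state $s$. The next assumption is in force throughout.

\begin{assumption}[Weakly communicating]\label{assum:wc}
There is a set $\cS_{\rm c}\subseteq\cS$, closed under all actions, in which each state is accessible from each other state under some stationary deterministic policy. All states outside $\cS_{\rm c}$ are transient under every stationary policy.
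\end{assumption}

The optimal average reward is then a constant $J^\star$. With $V_Q(s):=\max_aQ(s,a)$, the Bellman operator and its centered version are
\[
(BQ)(s,a):=\sum_{s'}p(s,a,s')\br{r(s,a,s')+V_Q(s')},\qquad \bar HQ:=BQ-J^\star\bo .
\]
The map $\bar H$ is non-expansive in the sup-norm. Its fixed-point set $\fix(\bar H)$ is non-empty and invariant under adding multiples of $\bo$~\cite{puterman}.

\paragraph{MDP parameters.} We use the parameters of~\cite{kar}, in which all policies are stationary and deterministic. Let $D$ be the larger of the diameter of $\cS_{\rm c}$ (the worst case over ordered pairs of its states of the least expected travel time) and the largest expected time to enter $\cS_{\rm c}$ over all states and policies. Let $\gap$ be the smallest positive value of $\max_s(J^\star-J(\pi,s))$, or $1$ if there is none. Let $\mathcal T$ be the largest expected hitting time over all policies optimal from every state, all initial states, and all target sets that are hit almost surely. Put
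\[
K:=\max\{1+\mathcal T,\ (1+3D)(1+1/\gap)\},\qquad \bar D:=2+3D.
\]

\begin{proposition}[\cite{kar}; for (c) see also~\cite{lee}]\label{prop:known}
For every $Q\in\bR^{\cS\times\cA}$ and every policy $\pi_Q$ greedy with respect to $Q$,
\begin{enumerate}[(a)]
\item $\inf_{q\in\fix(\bar H)}\norm{Q-q}_\infty\le K\norm{Q-\bar HQ}_\infty$;
\item $\spn{Q}\le(1+3D)(1+\spn{Q-BQ})$;
\item $\max_s(J^\star-J(\pi_Q,s))\le\spn{Q-BQ}$.
\end{enumerate}
\end{proposition}

\subsection{Synchronous RVI \texorpdfstring{$Q$}{Q}-Learning}

At iteration $k\ge1$ the algorithm receives a table $Y^k$ with entries $Y^k_{s,a}\sim p(s,a,\cdot)$, independent over $(k,s,a)$. Starting from a deterministic $Q_0$, it sets
\begin{equation}\label{eq:rvi}
Q_k(s,a)=(1-\alpha_k)Q_{k-1}(s,a)+\alpha_k\br{r(s,a,Y^k_{s,a})+V_{Q_{k-1}}(Y^k_{s,a})-f(Q_{k-1})},
\end{equation}
where $f$ is any continuous real-valued function. The stepsize $\alpha_k\in[0,1]$ is measurable with respect to $\cF_{k-1}:=\sigma(Y^1,\dots,Y^{k-1})$, and $\tau_k:=\sum_{i\le k}\alpha_i$. We study the residual and the suboptimality,
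\[
R_n:=\spn{Q_n-BQ_n},\qquad \Delta_n:=\max_s\br{J^\star-J(\pi_{Q_n},s)}.
\]
Since $\Delta_n\in\{0\}\cup[\gap,1]$, Proposition~\ref{prop:known}(c) gives
\begin{equation}\label{eq:loss}
\bE[\Delta_n]\le\bP(R_n\ge\gap).
\end{equation}

Given positive deterministic numbers $\ba_k$, the \emph{span-scaled} stepsizes are
\begin{equation}\label{eq:scaled}
\alpha_k=\min\Big\{1,\ \ba_k\sqrt{1+\spn{Q_{k-1}}}\Big\}.
\end{equation}
We compare them with two classes of deterministic stepsizes in $[0,1]$. An \emph{admissible sequence} satisfies $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. An \emph{admissible schedule} specifies, for each budget $n$, the stepsizes $\alpha^{(n)}_1,\dots,\alpha^{(n)}_n$ used to compute $Q_n$, subject to $\lim_{k\to\infty}\sup_{n\ge k}\alpha_k^{(n)}=0$ and $\sum_k\alpha^{(n)}_k\ge\log n$. The last condition asks for the order of total stepsize needed to make the influence of $Q_0$ polynomially small.

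\subsection{Convergence Rates and Sample Complexity}

\begin{theorem}[Span-scaled stepsizes]\label{thm:adaptive}
Run \eqref{eq:rvi} with the stepsizes \eqref{eq:scaled}.
\begin{enumerate}[(i)]
\item For a budget $n$, let $\ba_k=n/(k+n^{3/4})^2$, $1\le k\le n$. There is a constant $C$, depending only on the MDP and $Q_0$, such that for all $n\ge1$ and $\eps\in(0,1]$,
\begin{equation}\label{eq:subgauss}
\bP(R_n\ge\eps)\le C\exp\br{-\frac{n\eps^2}{2^{36}K^6\bar D^{5/2}}}.
\end{equation}
Moreover, $\bE[R_n^2]=O(n^{-1})$ and $\bE[\Delta_n]\le e^{-\Omega(n)}$.
\item Let $\ba_k=1/k$. Then $\bP(R_n\ge\eps)\le e^{-\Omega(n)}$ for every $\eps>0$, and $\bE[\Delta_n]\le e^{-\Omega(n)}$.
\end{enumerate}
\end{theorem}

If no budget is given, one may also repeat (i) from $Q_0$ with budgets $1,2,4,\dots$ and report the last completed run. This costs a factor of $4$ in the exponent. Combining \eqref{eq:loss} and \eqref{eq:subgauss} gives the sample complexity.

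\begin{corollary}[Sample complexity]\label{cor:sample}
In the setting of Theorem~\ref{thm:adaptive}(i), $\bE[\Delta_n]\le\eps$ whenever
$n\ge2^{36}K^6\bar D^{5/2}\gap^{-2}\log(C/\eps)$.
\end{corollary}

\begin{remark}[The order is optimal]\label{rem:optimal}
Suppose a second MDP has the same rewards and transition supports, and the two have no optimal policy in common. The likelihood ratio of $n$ tables is at least $e^{-C'n}$ for a constant $C'$. Any algorithm that is correct with probability $1/2$ on the second MDP therefore has expected suboptimality at least $\gap e^{-C'n}/2$ on the first.
\end{remark}

\begin{theorem}[Deterministic stepsizes: upper bounds]\label{thm:upper}
Fix $\eps\in(0,\gap]$. Then $\bE[\Delta_n]\le\bP(R_n\ge\eps)\le e^{-\Omega(v_n)}$ in the following cases, where $c>0$ and $K_0\ge0$.
\begin{enumerate}[(i)]
\item $\alpha_k=c(k+K_0)^{-a}$ with $0<a<1$, and $v_n=n^a$.
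\item $\alpha_k=c/(k+K_0)$, and $v_n=n/(\log n)^{16K^2/c}$.
\item $\alpha_k=g(k)/k$ for all large $k$, and $v_n=n/g(n)$, where either $g=c\,\omega$ with $c>16K^2$, or $g(k)=\log\log k$.
\item A suitable admissible schedule, depending on the MDP, $Q_0$, and $\eps$, and $v_n=n/\log^*n$.
\end{enumerate}
\end{theorem}

The lower bounds for the residual hold on every splittable MDP. Those for the suboptimality hold on the following MDP, in which the Bellman operator is constant up to multiples of $\bo$.

\begin{example}\label{ex}
Let $\cS=\{0,1,2\}$, $\cA=\{0,1\}$, and $p\equiv1/3$. The rewards do not depend on the next state: $r(0,a)=0$, $r(1,a)=1$, and $r(2,a)=a$. A deterministic policy is optimal if it chooses action $1$ in state $2$, and it loses $1/3$ otherwise.
\end{example}

\begin{theorem}[Deterministic stepsizes: lower bounds]\label{thm:lower}
Fix any $Q_0$ and consider either of two settings:
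\begin{enumerate}[(A)]
\item the MDP is splittable, $\rho_n:=\bP(R_n\ge\eps)$ for a fixed $\eps>0$, and $\nu:=2$;
\item the MDP is that of Example~\ref{ex}, $\rho_n:=\bE[\Delta_n]$, and $\nu:=1$.
\end{enumerate}
Then the following hold.
\begin{enumerate}[(i)]
\item If $\alpha_k=c(k+K_0)^{-a}$ with $0<a<1$, then $\rho_n\ge\exp(-O(n^a))$.
\item If $\alpha_k=c/(k+K_0)$, then $\rho_n\ge\exp(-O(n/(\log n)^{1/(\nu c)}))$. In setting (B) this is exact:
\[
\bE[\Delta_n]=\exp\br{-\Theta\big(n/(\log n)^{1/c}\big)}.
\]
\item There is a constant $C_\star$, independent of the stepsizes, such that every admissible sequence has $\rho_n\ge\exp(-C_\star n/\omega(n))$ for infinitely many $n$.
\item Every admissible schedule has $\rho_n\ge\exp(-O(n/\log^*n))$.
\end{enumerate}
\end{theorem}

In particular, on a splittable MDP no admissible sequence or schedule satisfies a bound of the form \eqref{eq:subgauss}, even if it is designed with full knowledge of the MDP.

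\section{Tail Bounds for Stochastic KM Iterations}\label{sec:km}

\subsection{Setup and Assumptions}

Let $(\cX,\norm{\cdot})$ be a finite-dimensional normed space, let $T:\cX\to\cX$, and let $\cE(x)$ be the distance from $x$ to $\fix(T)$. We consider
\begin{equation}\label{eq:km}
x_k=x_{k-1}+\alpha_k(Tx_{k-1}-x_{k-1}+M_k),
\end{equation}
where $x_0$ is deterministic, $\alpha_k\in[0,1]$ is $\cF_{k-1}$-measurable, and $M_k$ is $\cF_k$-measurable.

\begin{assumption}[Operator]\label{assum:op}
$T$ is non-expansive, $\fix(T)\ne\varnothing$, and there is $\kappa\ge1$ such that $\cE(x)\le\kappa\norm{x-Tx}$ for all $x$.
\end{assumption}

\begin{assumption}[Noise]\label{assum:noise}
For some $\sigma>0$, almost surely, $\bE[M_k\mid\cF_{k-1}]=0$ and $\norm{M_k}\le\sigma(1+\cE(x_{k-1}))$.
\end{assumption}

Non-expansiveness gives $\norm{x-Tx}\le2\cE(x)$. Each $x_k$ is bounded, so all expectations below are finite.

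\subsection{A Drift Inequality}

\begin{lemma}\label{lem:drift}
Under Assumptions~\ref{assum:op} and~\ref{assum:noise}, there is a function $W$ with $\cE^2/2\le W\le4\cE^2$ such that $W_k:=W(x_k)$ satisfies
\begin{equation}\label{eq:drift}
\begin{gathered}
W_k\le(1-\lambda\alpha_k)W_{k-1}+\alpha_k\zeta_k+b\alpha_k^2(1+W_{k-1}),\\
\bE[\zeta_k\mid\cF_{k-1}]=0,\qquad|\zeta_k|\le\beta\sqrt{W_{k-1}(1+W_{k-1})},
\end{gathered}
\end{equation}
for an adapted sequence $\zeta_k$. Here $\lambda=1/(8\kappa^2)$, $\beta=7\sigma$, and $b>0$ depends only on $\kappa$, $\sigma$, and the norm.
\end{lemma}

\begin{proof}
\emph{Step 1: the mean flow.} Let $\Phi_t$ be the flow of $\dot x=Tx-x$. It is the limit, as $j\to\infty$, of $j$ noiseless KM steps of size $t/j$. Hence $\Phi_t$ is non-expansive and fixes every point of $\fix(T)$, so $\cE(\Phi_tx)\le\cE(x)$. By~\cite[Theorem 1]{csv}, the noiseless KM iterates of a non-expansive self-map of a bounded convex set $C$ have residual at most $\operatorname{diam}(C)/\sqrt{\pi\sum_i\alpha_i(1-\alpha_i)}$. Apply this to the ball of radius $\cE(x)$ around a fixed point nearest to $x$, and let $j\to\infty$. With $L:=6\kappa^2$,
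\[
\cE(\Phi_Lx)\le\kappa\norm{\Phi_Lx-T\Phi_Lx}\le\frac{2\kappa\,\cE(x)}{\sqrt{\pi L}}\le\frac12\cE(x).
\]
The supremum in $U(x):=\sup_{t\ge0}2^{t/L}\cE(\Phi_tx)$ may therefore be restricted to $[0,L]$. It follows that $\cE\le U\le2\cE$ and that $U$ is $2$-Lipschitz. The definition also gives $U(\Phi_tx)\le2^{-t/L}U(x)$.

\emph{Step 2: smoothing.} Choose an inner product whose norm $|\cdot|$ dominates $\norm{\cdot}$. Let $\mu:=2^{-8}\kappa^{-2}$ and
\[
W(x):=\min_y\big\{U(y)^2+|x-y|^2/\mu\big\}.
\]
Let $y=y(x)$ be a Borel choice of minimizer, and put $g(x):=2(x-y)/\mu$. Using $y$ as a candidate at $x+z$ gives
\begin{equation}\label{eq:semiconcave}
W(x+z)\le W(x)+\langle g(x),z\rangle+|z|^2/\mu.
\end{equation}
Minimality of $y$ gives $\langle g(x),z\rangle\le\liminf_{t\downarrow0}(U(y+tz)^2-U(y)^2)/t$ for every $z$. Since $U$ is $2$-Lipschitz and $\Phi_ty=y+t(Ty-y)+o(t)$,
\[
|\langle g(x),z\rangle|\le4U(y)\norm z,\qquad
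\langle g(x),Ty-y\rangle\le-\frac{2\log2}{L}U(y)^2\le-\frac{U(y)^2}{5\kappa^2}.
\]
The first inequality with $z=x-y$ yields $|x-y|\le2\mu U(y)$. Thus $U(y)^2\le W(x)\le(1+4\mu)U(y)^2$ and $\cE(x)\le(1+2\mu)U(y)$. Together with $W\le U^2$, this proves $\cE^2/2\le W\le4\cE^2$. Because $T-I$ is $2$-Lipschitz,
\[
\langle g(x),Tx-x\rangle\le\br{-\frac1{5\kappa^2}+16\mu}U(y)^2\le-\frac{W(x)}{8\kappa^2}.
\]

\emph{Step 3: the noisy step.} The bounds on $W$ imply
\begin{equation}\label{eq:compare}
(1+\cE)^2/3\le1+W\le4(1+\cE)^2.
\end{equation}
Apply \eqref{eq:semiconcave} to \eqref{eq:km}, with $\zeta_k:=\langle g(x_{k-1}),M_k\rangle$. Then $|\zeta_k|\le4\sigma\sqrt{W_{k-1}}(1+\cE(x_{k-1}))$, and the quadratic term is at most a constant times $\alpha_k^2(1+\cE(x_{k-1}))^2$. Now \eqref{eq:drift} follows from \eqref{eq:compare} and $4\sqrt3<7$.
\end{proof}

\subsection{State-Dependent Stepsizes}

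\begin{theorem}\label{thm:km_adaptive}
Let Assumptions~\ref{assum:op} and~\ref{assum:noise} hold, and let $0\le m<n$. Suppose that there are positive constants $c_1,c_2,\ba_k$ such that, almost surely,
\begin{equation}\label{eq:gain}
c_1\le\frac{\alpha_k}{\ba_k\sqrt{1+\cE(x_{k-1})}}\le c_2,\qquad\alpha_k\le\frac\lambda{4b},\qquad m<k\le n.
\end{equation}
Put $\eta:=c_1\lambda/16$ and $\theta:=\lambda/(c_2\beta^2)$. For $t>0$, let $t_k:=t\exp(-\eta\sum_{i=k+1}^n\ba_i)$. If $t_k\ba_k\le\theta$ for $m<k\le n$, then for every $\eps\in(0,1]$,
\[
\bP(\cE(x_n)\ge\eps)\le\exp\Big(-\frac{t\eps^2}{11}+t_m+bc_2^2\sum_{k=m+1}^nt_k\ba_k^2\Big).
\]
\end{theorem}

Note that the bound does not depend on $x_m$.

\begin{proof}
Let $\psi(w):=1-(1+w)^{-1/4}$ and $G_k:=\psi(W_k)\in[0,1]$. Fix $k\in(m,n]$, and write
\[
u:=\frac{W_{k-1}}{1+W_{k-1}}\ge G_{k-1},\qquad
\xi:=\frac{\zeta_k}{1+W_{k-1}},\qquad
\gamma:=\frac{\alpha_k}{(1+W_{k-1})^{1/4}}.
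\]
Then $|\xi|\le\beta\sqrt u$. By \eqref{eq:compare} and \eqref{eq:gain}, $c_1\ba_k/2\le\gamma\le2c_2\ba_k$. As $\psi$ is concave and increasing, \eqref{eq:drift} gives
\[
G_k\le G_{k-1}+\frac\gamma4(-\lambda u+\xi+b\alpha_k).
\]
We have $\alpha_k=\gamma+\alpha_kG_{k-1}$, so $b\alpha_k\le b\gamma+\lambda u/4$. Hence
\[
G_k\le G_{k-1}-\frac3{16}\gamma\lambda u+\frac\gamma4\xi+bc_2^2\ba_k^2.
\]
The hypothesis on $t_k$ gives $t_k\gamma\beta^2\le2\lambda$. By Hoeffding's lemma,
\[
\bE\big[e^{t_k\gamma\xi/4}\mid\cF_{k-1}\big]\le e^{t_k^2\gamma^2\beta^2u/32}\le e^{t_k\gamma\lambda u/16}.
\]
Since $\gamma\lambda u/8\ge\eta\ba_kG_{k-1}$ and $t_k(1-\eta\ba_k)\le t_{k-1}$, we obtain
\[
\bE\big[e^{t_kG_k}\mid\cF_{k-1}\big]\le\exp\br{t_{k-1}G_{k-1}+bc_2^2t_k\ba_k^2}.
\]
Iterating and using $G_m\le1$ yields $\log\bE[e^{tG_n}]\le t_m+bc_2^2\sum_kt_k\ba_k^2$. Finally, $\cE(x_n)\ge\eps$ implies $G_n\ge\psi(\eps^2/2)\ge\eps^2\psi(1/2)\ge\eps^2/11$. Markov's inequality completes the proof.
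\end{proof}

\subsection{Deterministic Stepsizes}

In this subsection, $W_k\ge0$ is any adapted process satisfying \eqref{eq:drift} with some positive constants $\lambda,\beta,b$ and deterministic stepsizes. Put $Z_k:=\log(1+W_k)$ and
\[
F_k(z):=\log\big(1+(1-\lambda\alpha_k)(e^z-1)\big)=z+\log\big(1-\lambda\alpha_k(1-e^{-z})\big).
\]
When $\lambda\alpha_k\le1/2$, the inequality $\log(x+h)\le\log x+h/x$ at $x=1+(1-\lambda\alpha_k)W_{k-1}$ turns \eqref{eq:drift} into
\begin{equation}\label{eq:logdrift}
Z_k\le F_k(Z_{k-1})+\alpha_k\xi_k+2b\alpha_k^2,\qquad\bE[\xi_k\mid\cF_{k-1}]=0,\quad|\xi_k|\le2\beta,
\end{equation}
where $\xi_k:=\zeta_k/x$.

\begin{theorem}\label{thm:km_det}
Let $\delta>0$ and $m<m'\le n$, with $0<\lambda\alpha_k\le1/2$ for $m<k\le n$. Suppose that $W_m\le w$ almost surely, where
\begin{equation}\label{eq:forget}
we^{-\lambda(\tau_{m'}-\tau_m)}\le\delta.
\end{equation}
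For $m\le j<n$, let $d_j:=\delta+\lambda(1-e^{-\delta})(\tau_n-\tau_{\max\{j,m'\}})$ and $A_j:=\sum_{k=j+1}^n\alpha_k^2$, and suppose that $4bA_j\le d_j$. Then
\[
\bP(Z_n\ge2\delta)\le\sum_{j=m}^{n-1}\exp\br{-\frac{d_j^2}{32\beta^2A_j}}.
\]
\end{theorem}

\begin{proof}
Define the barrier $z_k:=\max\{\delta,\log(1+w\prod_{i=m+1}^k(1-\lambda\alpha_i))\}$. Then $Z_m\le z_m$ and $F_k(z_{k-1})\le z_k$. By \eqref{eq:forget}, $z_k=\delta$ for $k\ge m'$, so for $k>m'$ we have the stronger bound $F_k(z_{k-1})\le z_k-\lambda(1-e^{-\delta})\alpha_k$. The map $F_k$ is increasing and $1$-Lipschitz on $[0,\infty)$. Hence \eqref{eq:logdrift} gives
\[
Z_k-z_k\le(Z_{k-1}-z_{k-1})_+-\lambda(1-e^{-\delta})\alpha_k\,1_{\{k>m'\}}+\alpha_k\xi_k+2b\alpha_k^2.
\]
Suppose that $Z_n\ge2\delta$, and let $j\in[m,n)$ be the last index with $Z_j\le z_j$. Summing over $j<k\le n$ shows that
\[
\sum_{k=j+1}^n\alpha_k\xi_k\ge d_j-2bA_j\ge d_j/2.
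\]
For each fixed $j$, the Azuma--Hoeffding inequality bounds the probability of this event by $\exp(-d_j^2/(32\beta^2A_j))$. A union bound over $j$ finishes the proof.
\end{proof}

\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Reduction to a KM Iteration}

As in~\cite{bravo,kar}, we remove the normalization term by a shift. Let $x_k:=Q_k+\sum_{i\le k}\alpha_i(f(Q_{i-1})-J^\star)\bo$. Then $x_k$ satisfies \eqref{eq:km} with $T=\bar H$ and
\[
M_k(s,a)=r(s,a,Y^k_{s,a})+V_{Q_{k-1}}(Y^k_{s,a})-(BQ_{k-1})(s,a).
\]
We use the norm $\norm\cdot:=\norm\cdot_\infty/\bar D$ and measure $\cE$ in this norm. The span, the residual, and $\cE$ take the same values at $x_k$ and $Q_k$. By Proposition~\ref{prop:known}(b), fixed points have span at most $\bar D-1$. Since $\fix(\bar H)$ is invariant under shifts,
\begin{equation}\label{eq:span_dist}
2\cE(Q)\le1+\spn Q\le\bar D(1+2\cE(Q)),\qquad\spn{Q-BQ}\le4\bar D\,\cE(Q).
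\end{equation}
Also, $\norm{M_k}_\infty\le1+\spn{Q_{k-1}}$. Thus Assumptions~\ref{assum:op} and~\ref{assum:noise} hold with $\kappa=K$ and $\sigma=2$, and Lemma~\ref{lem:drift} applies with $\lambda=1/(8K^2)$ and $\beta=14$. From \eqref{eq:span_dist},
\begin{equation}\label{eq:span_W}
\sqrt{W_k}\le1+\spn{Q_k}\le\bar D\big(1+3\sqrt{W_k}\big),\qquad R_k\le6\bar D\sqrt{W_k}.
\end{equation}
Finally, the sampled target in \eqref{eq:rvi} has span at most $1+\spn{Q_{k-1}}$. On every sample path, therefore,
\begin{equation}\label{eq:growth}
\spn{Q_k}\le\spn{Q_{k-1}}+\alpha_k.
\end{equation}

\subsection{Span-Scaled Stepsizes}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:adaptive}}]
Let $s_k:=\sqrt{1+\spn{Q_k}}$. By \eqref{eq:scaled} and \eqref{eq:growth}, $s_k^2\le s_{k-1}^2+\ba_ks_{k-1}$, and so
\begin{equation}\label{eq:sk}
s_k\le s_0+\frac12\sum_{i\le k}\ba_i.
\end{equation}
Whenever $\ba_ks_{k-1}\le\min\{1,\lambda/(4b)\}$, \eqref{eq:span_dist} shows that \eqref{eq:gain} holds with $c_1=1/2$ and $c_2=\sqrt{2\bar D}$. The corresponding constants are $\eta=2^{-8}K^{-2}$ and $\theta=(1568K^2\sqrt{2\bar D})^{-1}$.

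\emph{Part (i).} Here $\ba_k\le n^{-1/2}$ and $\sum_k\ba_k\le n^{1/4}$. By \eqref{eq:sk}, $\ba_ks_{k-1}=O(n^{-1/4})$ uniformly over $k$ and over sample paths. Thus \eqref{eq:gain} holds with $m=0$ for all large $n$. Put $u_k:=n/(k+n^{3/4})$, so that $\ba_k=u_k^2/n$. An integral comparison gives
\[
\sum_{i=k+1}^n\ba_i\ge u_{k+1}-u_{n+1}\ge u_k-2,\qquad0\le k\le n,
\]
and hence $t_k\le e\,t\,e^{-\eta u_k}$. Choose $t:=\theta\eta^2n/2$. Since $u^2e^{-\eta u}\le4/(e\eta)^2$ for $u\ge0$, we have $t_k\ba_k\le\theta$. Moreover,
\[
t_0\le e\,t\,e^{-\eta n^{1/4}}=O(1),\qquad
\sum_{k=1}^nt_k\ba_k^2\le\frac{e\,t}n\sup_{u\ge0}u^4e^{-\eta u}=O(1).
\]
Apply Theorem~\ref{thm:km_adaptive} at the level $\eps/(4\bar D)$ and use \eqref{eq:span_dist}. This gives
\[
\bP(R_n\ge\eps)\le C\exp\br{-\frac{\theta\eta^2n\eps^2}{352\bar D^2}}
\]
with $C$ independent of $n$ and $\eps$. As $352\cdot1568\sqrt2\cdot2^{16}<2^{36}$, this proves \eqref{eq:subgauss} for large $n$. Enlarging $C$ covers the remaining $n$, because $\eps\le1$.

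By \eqref{eq:growth}, $R_n\le1+2\spn{Q_n}=O(n)$ on every path. Therefore
\[
\bE[R_n^2]\le\int_0^12\eps\,\bP(R_n\ge\eps)\,d\eps+O(n^2)\,\bP(R_n\ge1)=O(n^{-1}).
\]
The bound on $\bE[\Delta_n]$ follows from \eqref{eq:loss}.

\emph{Part (ii).} Now \eqref{eq:sk} gives $\ba_ks_{k-1}=O(k^{-1}\log k)$. Let $\eps':=\min\{1,\eps/(4\bar D)\}$, define $\delta$ by $(2\delta)^\eta=\eps'^2/22$, and take $m:=\lfloor\delta n\rfloor$ and $t:=\theta m$. For large $n$, \eqref{eq:gain} holds, $t_k\ba_k\le\theta$ for $k>m$, and
\[
t_m\le t\Big(\frac{m+1}{n+1}\Big)^\eta\le\frac{t\eps'^2}{22},\qquad\sum_{k=m+1}^nt_k\ba_k^2\le\theta.
\]
Theorem~\ref{thm:km_adaptive} gives $\bP(R_n\ge\eps)\le\exp(-\theta m\eps'^2/22+O(1))$, and \eqref{eq:loss} gives the last claim.
\end{proof}

\subsection{Upper Bounds for Deterministic Stepsizes}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
By \eqref{eq:span_W}, we can fix $\delta>0$ such that $R_n\ge\eps$ implies $Z_n\ge2\delta$. In parts (i)--(iii) we apply Theorem~\ref{thm:km_det} with $w:=(1+\spn{Q_0}+\tau_m)^2$, which is valid by \eqref{eq:span_W} and \eqref{eq:growth}. It suffices to check \eqref{eq:forget} and to show that $A_j/d_j\to0$ and $d_j^2/A_j=\Omega(v_n)$ uniformly in $j$. The factor $n$ from the sum over $j$ is then absorbed in the exponent.

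\emph{Part (i).} Take $m=\lfloor n/4\rfloor$ and $m'=\lfloor n/2\rfloor$. Then $w=O(n^2)$ and $\tau_{m'}-\tau_m=\Theta(n^{1-a})$, so \eqref{eq:forget} holds. Also $\tau_n-\tau_j=O(d_j)$, which gives $A_j=O(n^{-a}d_j)$. Since $d_j\ge\delta$, both estimates follow.

\emph{Part (ii).} Take $m'=n$ and $m=\lfloor c_0n(\log n)^{-2/(c\lambda)}\rfloor$. We have $w=O(\log^2n)$ and $e^{-\lambda(\tau_n-\tau_m)}\sim(m/n)^{c\lambda}$. Thus \eqref{eq:forget} holds if the constant $c_0$ is small enough. Here $d_j=\delta$ and $A_j\le c^2/m$, so
\begin{equation}\label{eq:harmonic}
\bP(Z_n\ge2\delta)\le\exp\br{-\Omega\big(n/(\log n)^{2/(c\lambda)}\big)}.
\end{equation}
It remains to substitute $2/\lambda=16K^2$.

\emph{Part (iii).} Take $m=\lfloor n/g(n)\rfloor$ and $m'=\lfloor n/2\rfloor$. Uniformly over $m\le k\le n$ we have $g(k)/g(n)\to1$, so $\tau_{m'}-\tau_m\sim g(n)\log g(n)$. For both choices of $g$,
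\[
\liminf_{n\to\infty}\frac{\lambda g(n)\log g(n)}{\log\log n}>2,
\]
whereas $\log w\le(2+o(1))\log\log n$. This proves \eqref{eq:forget}. If $j\ge m'$, then $A_j=O(d_jg(n)/n)$ and $d_j\ge\delta$. If $j<m'$, then $d_j=\Omega(g(n))$ and $A_j=O(g(n)^2/m)$. In both cases, $A_j/d_j\to0$ and $d_j^2/A_j=\Omega(n/g(n))$.

\emph{Part (iv).} By \eqref{eq:span_W} and \eqref{eq:growth}, there is a constant $C_1\ge Z_0$ such that
\begin{equation}\label{eq:after_hit}
Z_j\le1\quad\Longrightarrow\quad Z_k\le C_1+2\log(1+\tau_k-\tau_j)\quad\text{for all }k\ge j.
\end{equation}
Choose $L_1$ so large that every $L\ge L_1$ satisfies
\[
C_1+2\log\big(1+e^{\sqrt L}\big)\le\lambda L/8,\qquad e^{-7\lambda L/8}\le\delta,\qquad e^{\sqrt L/2}\ge L.
\]
For large $n$, set $L_{i+1}:=\min\{e^{\sqrt{L_i}},\log n\}$, and let $q$ be the first index with $L_q=\log n$. Two untruncated steps take $L$ to at least $e^L$, so $q=O(\log^*n)$. Let $N:=\lfloor n/q\rfloor$. Use the stepsize $L_i/N$ on block $i$, defined as the interval $(n-iN,n-(i-1)N]$, and use stepsize $0$ before block $q$. The blocks are numbered backwards in time. This schedule is admissible, if for small $n$ we set all stepsizes to $1$.

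Call block $i$ good if $Z\le\lambda L_i/8$ at its left endpoint. Block $q$ is good. Suppose that block $i\ge2$ is good. If $Z\le1$ at its left endpoint or at any time within it, then block $i-1$ is good by \eqref{eq:after_hit}. Otherwise, sum \eqref{eq:logdrift} over the block, using $F_k(z)\le z-\lambda\alpha_k/2$ for $z\ge1$:
\[
0\le\frac{\lambda L_i}8-\frac{\lambda L_i}2+\sum_k\alpha_k\xi_k+\frac{2bL_i^2}N.
\]
For large $n$ this forces $\sum_k\alpha_k\xi_k\ge\lambda L_i/4$, which has probability at most $\exp(-\lambda^2N/(128\beta^2))$ by the Azuma--Hoeffding inequality. Thus block $1$ is good with probability at least $1-qe^{-\Omega(N)}$. On that event, apply Theorem~\ref{thm:km_det} conditionally on $\cF_{n-N}$, with $m=n-N$, $m'=n$, and $w=e^{\lambda L_1/8}$. Since $d_j=\delta$ and $A_j\le L_1^2/N$, we conclude that $\bP(Z_n\ge2\delta)\le e^{-\Omega(N)}$.
\end{proof}

\subsection{Lower Bounds for Deterministic Stepsizes}\label{sec:lower}

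We treat the two settings of Theorem~\ref{thm:lower} together. In setting (A), let $y$ be a table as in Definition~\ref{def:split}, and put
\[
\Psi(Q):=\spn Q,\qquad s_\star:=(1+3D)(1+\eps).
\]
In setting (B), let $y_{0,a}=0$ and $y_{1,a}=1$ for both actions, let $y_{2,0}=1$ and $y_{2,1}=0$, and put
\[
\Psi(Q):=Q(2,0)-Q(2,1),\qquad s_\star:=1.
\]
In both settings $\Psi(Q)\le\spn Q$ and $\rho_n\ge\frac13\bP(\Psi(Q_n)\ge s_\star)$, where in (A) we use Proposition~\ref{prop:known}(b). Fix $I>0$ with $\bP(Y^k=y)\ge e^{-I}$. Lemma~\ref{lem:support} in Appendix~\ref{sec:app} gives constants $\gamma_0>0$ and $C_0\ge0$ such that
\begin{align}
Y^{\ell+1}=\dots=Y^m=y\quad&\Longrightarrow\quad\Psi(Q_m)\ge\gamma_0(\tau_m-\tau_\ell)-\spn{Q_\ell}-C_0,\label{eq:push}\\
\bE[\Psi(Q_k)+1\mid\cF_{k-1}]&\ge(1-\nu\alpha_k)(\Psi(Q_{k-1})+1).\label{eq:persist}
\end{align}
All four lower bounds come from a single run of the table $y$.

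\begin{lemma}[One bad run]\label{lem:run}
For each $w>0$ there is $\Lambda\ge1$, independent of the stepsizes, with the following property. Let the stepsizes be deterministic, and let $\ell\le m\le n$, $\bE[W_\ell]\le w$, and $\alpha_k\le1/4$ for $m<k\le n$. If
\begin{equation}\label{eq:run}
(\tau_m-\tau_\ell)\prod_{k=m+1}^n(1-\nu\alpha_k)\ge\Lambda,
\end{equation}
then $\rho_n\ge e^{-I(m-\ell)}/(6(n+\spn{Q_0}))$. If \eqref{eq:run} fails, then
\begin{equation}\label{eq:norun}
\tau_n-\tau_\ell\le2\Lambda e^{3(\tau_n-\tau_m)}.
\end{equation}
\end{lemma}

\begin{proof}
By Markov's inequality and \eqref{eq:span_W}, $\spn{Q_\ell}\le C_2:=\bar D(1+3\sqrt{2w})$ with probability at least $1/2$. Independently, the tables at times $\ell+1,\dots,m$ all equal $y$ with probability at least $e^{-I(m-\ell)}$. Choose $\Lambda\ge1$ with $\gamma_0\Lambda\ge C_0+C_2+s_\star+2$. On the intersection of the two events, \eqref{eq:push}, \eqref{eq:persist}, and \eqref{eq:run} give
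\[
\bE[\Psi(Q_n)\mid\cF_m]\ge\gamma_0\Lambda-C_0-C_2-1\ge s_\star+1.
\]
By \eqref{eq:growth}, $\Psi(Q_n)\le n+\spn{Q_0}$ on every path. Hence $\bP(\Psi(Q_n)\ge s_\star\mid\cF_m)\ge1/(n+\spn{Q_0})$ on that intersection, which proves the first claim.

For the second claim, $1-\nu\alpha\ge e^{-3\alpha}$ on $[0,1/4]$. The failure of \eqref{eq:run} thus gives $\tau_m-\tau_\ell\le\Lambda e^{3(\tau_n-\tau_m)}$. Adding $\tau_n-\tau_m\le\Lambda e^{3(\tau_n-\tau_m)}$ yields \eqref{eq:norun}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Taking expectations in \eqref{eq:drift} gives
\begin{equation}\label{eq:mean}
\bE[W_k]\le(1-\lambda\alpha_k+b\alpha_k^2)\bE[W_{k-1}]+b\alpha_k^2.
\end{equation}
For an admissible sequence it follows that $\bE[W_k]\to0$. In parts (i)--(iii), fix $\ell_0$ such that $\bE[W_k]\le1$ and $\alpha_k\le1/4$ for all $k\ge\ell_0$, and use Lemma~\ref{lem:run} with $w=1$.

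\emph{Part (i).} Condition \eqref{eq:run} holds for large $n$ with $m=n$ and $\ell=n-\lceil2\Lambda n^a/c\rceil$.

\emph{Part (ii).} Take $\ell=\ell_0$ and $m=\lceil C_3n(\log n)^{-1/(\nu c)}\rceil$. The left-hand side of \eqref{eq:run} is asymptotic to $c(\log n)(m/n)^{\nu c}$, which tends to $cC_3^{\nu c}$. Choosing $C_3$ large proves the lower bound.

For the matching upper bound in Example~\ref{ex}, view $r$ as a vector in $\bR^{\cS\times\cA}$, and let $e_k$ be the orthogonal projection of $Q_k-r$ onto $\bo^\perp$. Since $BQ-r$ is always a multiple of $\bo$, we have $R_k=\spn{e_k}$ and
\[
e_k=(1-\alpha_k)e_{k-1}+\alpha_kM_k',
\]
where $M_k'$ is the projection of $M_k$. Its Euclidean norm is at most a constant times $1+\norm{e_{k-1}}_2$. Expanding the square shows that $\norm{e_k}_2^2$ satisfies \eqref{eq:drift} with $\lambda=2$ and $\zeta_k=2(1-\alpha_k)\langle e_{k-1},M_k'\rangle$. Also $\norm{e_m}_2^2=O(\log^2m)$ by \eqref{eq:growth}. The proof of \eqref{eq:harmonic} therefore applies to this process, for any fixed $\delta>0$, with $2/(c\lambda)=1/c$. Now use \eqref{eq:loss}.

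\emph{Part (iii).} Let $C_\star:=13I\Lambda$, and suppose that $\rho_n<\exp(-C_\star n/\omega(n))$ for all large $n$. Put $k_n:=\lceil12\Lambda n/\omega(n)\rceil$. For large $n$, Lemma~\ref{lem:run} shows that \eqref{eq:run} fails, and hence \eqref{eq:norun} holds, whenever $\ell_0\le\ell\le m\le n$ and $m-\ell\le k_n$. We use this for a run at the end and a run at the beginning. With $m_n:=\lceil n/\omega(n)\rceil$,
\begin{equation}\label{eq:two}
\tau_n-\tau_{n-k_n}\le2\Lambda,\qquad\tau_n-\tau_{\ell_0}\le2\Lambda e^{3(\tau_n-\tau_{m_n})}.
\end{equation}
Start at $n$ and apply the map $j\mapsto j-k_j$ until the index is at most $m_n$. The function $\omega$ is eventually increasing, so each step multiplies the index by at most $1-12\Lambda/\omega(n)$. The number of steps is at most
\[
1+\frac{\omega(n)\log\omega(n)}{12\Lambda}\le1+\frac{\log\log n}{12\Lambda}.
\]
The first inequality in \eqref{eq:two}, applied at each step, gives $\tau_n-\tau_{m_n}\le2\Lambda+\frac16\log\log n$. The second then gives
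\begin{equation}\label{eq:sqrtlog}
\tau_n=O\big(\sqrt{\log n}\big).
\end{equation}
On the other hand, $\tau_j\to\infty$, so the second inequality in \eqref{eq:two} forces $\tau_j-\tau_{m_j}\ge1$ for all large $j$. For $\sqrt n\le j\le n$ we have $m_j\ge j/\log n$. Starting from $n$, the map $j\mapsto m_j$ therefore needs at least $\log n/(2\log\log n)$ steps to fall below $\sqrt n$. Hence $\tau_n\ge\log n/(2\log\log n)$, which contradicts \eqref{eq:sqrtlog}.

\emph{Part (iv).} Choose $\ell_0$ such that $\alpha_k^{(n)}\le\min\{1/4,\lambda/(2b)\}$ whenever $n\ge k>\ell_0$. By \eqref{eq:span_W}, \eqref{eq:growth}, and \eqref{eq:mean}, $\bE[W_k]\le w:=(1+\spn{Q_0}+\ell_0)^2$ for all $\ell_0\le k\le n$. Let $\Lambda$ correspond to this $w$.

Partition $(\ell_0,n]$ into $q:=\lfloor(\log^*n)/3\rfloor$ intervals of length at most $\lceil n/q\rceil$. Suppose that \eqref{eq:run} fails for each of these intervals $(\ell,m]$. Applying \eqref{eq:norun} from the last interval to the first bounds $\tau_n-\tau_{\ell_0}$ by the $q$-th iterate of $x\mapsto2\Lambda e^{3x}$ at $0$. This map is at most $\exp(\exp(x))$ for large $x$, so $\log^*\tau_n\le2q+O(1)$. But $\tau_n\ge\log n$ gives $\log^*\tau_n\ge\log^*n-1$, a contradiction for large $n$. Thus some interval satisfies \eqref{eq:run}, and Lemma~\ref{lem:run} gives $\rho_n\ge\exp(-O(n/\log^*n))$.
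\end{proof}

\section{Conclusion}\label{sec:conclusion}

Synchronous RVI $Q$-learning finds an optimal policy with exponentially small error on every finite weakly communicating MDP, without tuning, once its stepsize is scaled by the span of the iterate. With deterministic stepsizes, the exponent for the residual is sublinear on almost every MDP. Its best order is $n\log\log\log n/\log\log n$ for sequences and $n/\log^*n$ for budget-dependent schedules.

These results are sharp in $n$. We do not claim that the dependence on $K$ and $D$ in \eqref{eq:subgauss} is optimal, and we have not optimized the prefactor $C$. The exact constants in the exponents remain to be determined. So do the corresponding rates for asynchronous updates, where the normalization term is no longer a common shift and \eqref{eq:growth} is not available.

\appendix
\section{Supporting Lemma}\label{sec:app}

\begin{lemma}\label{lem:support}
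In both settings of Section~\ref{sec:lower}, \eqref{eq:push} and \eqref{eq:persist} hold, with constants $\gamma_0>0$ and $C_0\ge0$ that depend only on the MDP.
\end{lemma}

\begin{proof}
Both statements are invariant under shifts of the iterates, so we may take $f=0$.

\emph{Setting (A).} In the deterministic MDP defined by $y$, the optimal average reward from a state is the largest mean reward of a cycle reachable from it. Let $J_+>J_-$ be the largest and smallest of these values. Fix a cycle of state-action pairs $(s_i,a_i)$ with mean reward $J_+$. Let $\cS_-$ be the set of states reachable from some fixed state of value $J_-$. This set is closed under $y$, and its cycles have mean reward at most $J_-$. For $s\in\cS_-$, let $h(s)$ be the supremum of the sum of $r-J_-$ over finite paths from $s$, including the empty path. Then $0\le h<\infty$ and
\[
r(s,a,y_{s,a})+h(y_{s,a})\le J_-+h(s),\qquad s\in\cS_-,\ a\in\cA.
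\]
Let $\phi_+(Q)$ be the mean of $Q(s_i,a_i)$ over the cycle, and let $\phi_-(Q):=\max_{s\in\cS_-,a}(Q(s,a)-h(s))$. Suppose that $Y^k=y$. The inequality $V_Q(s_{i+1})\ge Q(s_{i+1},a_{i+1})$ and the preceding display give, respectively,
\[
\phi_+(Q_k)\ge\phi_+(Q_{k-1})+\alpha_kJ_+,\qquad\phi_-(Q_k)\le\phi_-(Q_{k-1})+\alpha_kJ_-.
\]
Every $Q$ satisfies $-\spn Q\le\phi_+(Q)-\phi_-(Q)\le\spn Q+\max h$. This proves \eqref{eq:push} with $\gamma_0=J_+-J_-$ and $C_0=\max h$.

Next, Jensen's inequality and $\spn{BQ}\le1+\spn Q$ give
\[
\bE[\spn{Q_k}\mid\cF_{k-1}]\ge\spn{(1-\alpha_k)Q_{k-1}+\alpha_kBQ_{k-1}}\ge(1-2\alpha_k)\spn{Q_{k-1}}-\alpha_k,
\]
which implies \eqref{eq:persist} with $\nu=2$.

\emph{Setting (B).} Write $\Psi_k:=\Psi(Q_k)$ and $\Gamma_k:=V_{Q_k}(1)-V_{Q_k}(0)$. By \eqref{eq:rvi},
\[
\Psi_k=(1-\alpha_k)\Psi_{k-1}+\alpha_k\big(V_{Q_{k-1}}(Y^k_{2,0})-V_{Q_{k-1}}(Y^k_{2,1})-1\big).
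\]
The two sampled states have the same law, so \eqref{eq:persist} holds with equality and $\nu=1$. If $Y^k=y$, then $\Gamma_k=\Gamma_{k-1}+\alpha_k$ and $\Psi_k-\Gamma_k+2=(1-\alpha_k)(\Psi_{k-1}-\Gamma_{k-1}+2)$. After a run on $(\ell,m]$, with $P:=\prod_{k=\ell+1}^m(1-\alpha_k)$, we obtain
\[
\Psi_m=\tau_m-\tau_\ell+P\Psi_\ell+(1-P)(\Gamma_\ell-2)\ge\tau_m-\tau_\ell-\spn{Q_\ell}-2.
\]
This is \eqref{eq:push} with $\gamma_0=1$ and $C_0=2$.
\end{proof}

\end{document}
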